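\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm,enumerate}
\usepackage[margin=2cm]{geometry}
\newcommand{\ve}{\varepsilon}
\newcommand{\cI}{{\cal I}}
\newcommand{\tr}{{\rm tr}}
\newcommand{\var}{{\rm var}}
\newcommand{\cov}{{\rm cov}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Minimax robust designs for experiments with many factors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A polynomial of degree $K$ in $p$ factors, with $d$ coefficients, is fitted on a convex body from $n$ observations with normal errors of variance $\sigma^2$. The true response lies within $L^2$ distance $\eta$ of the model, and the target is its best polynomial approximation. The minimax risk over all estimators and all designs, including random and sequential ones, is determined as $p\to\infty$ and $n/(d\log d)\to\infty$. If $K=o(p^{1/6})$, then for every convex body and all $\sigma,\eta>0$ it is asymptotic to $(\sigma^2+\eta^2)(d/n)\,\cI(\alpha)$. Here $\alpha=\min\{1,n\eta^2/(\sigma^2d)\}$, and $\cI(\alpha)$ is the best normalized I-criterion of a uniform distribution on a fraction $\alpha$ of the body. Whenever $K\{1+\log(1/\alpha)\}=o(p^{1/2})$, the formula holds with $\cI(\alpha)$ replaced by one, and a nearly uniform design is asymptotically minimax. In this range the all-bias principle of Box and Draper is therefore valid whatever the estimator. The exponent $1/2$ cannot be improved. A version for polynomial alternatives is also proved.
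\end{abstract}

\noindent{\bf Key words:} All-bias design, Convex body, I-optimality, Robust regression, Sequential design.

\section{Introduction}

An experimenter chooses $n$ settings of $p$ factors in a region $S\subset\mathbb R^p$, observes a response $m$ with noise at these settings, and summarizes the results by a polynomial of degree $K$. If $m$ is such a polynomial, the integrated variance is minimized by a design with finite support, called I-optimal.

Box and Draper (1959) asked what happens when the polynomial is only an approximation. In their examples, with bias and variance of comparable size, the best design was close to the all-bias design, which ignores the variance and imitates the uniform distribution on $S$. How far this finding extends has been debated ever since; see Karson et al.\ (1969), Galil and Kiefer (1977) and the review of Wiens (2015). Huber (1975) gave the question a minimax form, by letting $m$ range over an $L^2$ neighbourhood of the model.

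Azriel (2021) attributed the finding to the use of ordinary least squares, which is generally inconsistent under a non-uniform design. He showed that, with independent random design points and weighted least squares, the asymptotic minimax design is not uniform, and he computed it explicitly. Once the estimator is allowed to change, a more basic question arises. What is the smallest maximal risk when neither the design nor the estimator is restricted, and when does it call for a non-uniform design? This question is answered here in the limit of many factors.

As an example, consider a first-order model on the cube $[-1,1]^p$. For large $p$, the two-level factorial design has one third of the integrated variance of the uniform design. Any gain of this size requires points with $\sum x_i^2/p$ well above $1/3$, and these occupy an exponentially small part of the cube. The response can be changed there at an exponentially small cost in $L^2$. The results below show that no estimator and no sequential rule can repair this. Halving the risk is possible only if the squared model error is below about $e^{-0.57p}$ times the variance term. The obstacle does not depend on irregular responses either: when bias and variance are comparable, cubic responses already remove the whole gain.

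The general results are as follows. They hold on every convex body, for normal errors and sufficiently large samples.
\begin{enumerate}[(i)]
\item For $K=o(p^{1/6})$, the unrestricted minimax problem is asymptotically equivalent to a convex problem with no model error in it. One minimizes the I-criterion over designs that are spread on at least a fraction $\alpha$ of $S$, where $\alpha$ is the ratio of squared model error to variance, capped at one (Theorem \ref{thm:main}).
\item If $K\{1+\log(1/\alpha)\}=o(p^{1/2})$, a nearly uniform design is asymptotically minimax. If also $\alpha$ stays away from zero, every non-sequential asymptotically minimax design is nearly uniform on average (Theorem \ref{thm:BD}).
\item If $\alpha p/K^2\to\infty$, the variance of the uniform design remains an asymptotic lower bound when $m$ is known to be a polynomial of degree $JK$. The factor $J$ depends only on the radius of $S$, and $J=3$ for the cube (Theorem \ref{thm:poly}).
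\end{enumerate}
Earlier work is compared with these results in Section \ref{sec:main}.

\section{Problem formulation}

Let $S\subset\mathbb R^p$ be a convex body, that is, a compact convex set with interior points, and let $\mu$ be the uniform distribution on $S$. The Euclidean norm of a vector, matrix or tensor is $|\cdot|$, and the $L^2(\mu)$ norm of a scalar or vector function is $\|\cdot\|$. The letters $c,C$ denote positive universal constants.

Let $K\ge1$. The polynomials of degree at most $K$ form a space of dimension $d=\binom{p+K}{K}$. Let the column vector $\phi$ be an orthonormal basis of this space in $L^2(\mu)$, and put $h=|\phi|^2$ and $h_{max}=\max_Sh$. Then $h\ge1$ and $\int h\,d\mu=d$. The best approximation of a Borel function $m$ is $\ell=\phi^T\beta$, where $\beta=\int\phi m\,d\mu$. The observations are
\[
Y_i=m(X_i)+\ve_i\quad(i=1,\ldots,n),\qquad m\in{\cal M}=\{m:\|m-\ell\|\le\eta\},
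\]
where the $\ve_i$ are independent $N(0,\sigma^2)$ and $\sigma,\eta>0$.

A \emph{strategy} consists of a design and an estimator $\hat\ell=\phi^T\hat\beta$. Both may be randomized, and $X_i\in S$ may depend on all the earlier observations. If the design does not use the responses, it is called non-sequential, and its mean measure is $\bar\xi(F)=n^{-1}\sum_i{\rm pr}(X_i\in F)$. The minimax risk is
\[
R=\inf_{\rm strategies}\ \sup_{m\in{\cal M}}E\|\hat\ell-\ell\|^2 .
\]
As in Azriel (2021), the term $\|m-\ell\|^2$ of the integrated mean squared error is left out, since no strategy affects it. Define
\[
V=\frac{\sigma^2d}{n},\qquad W=\frac{(\sigma^2+\eta^2)d}{n},\qquad \alpha=\min\{1,\eta^2/V\}.
\]
Thus $V$ is the variance term of the uniform design. Box and Draper's typical situation and Huber's problem have $\eta^2$ of order $V$. Azriel's problem has $\eta$ of order $\sigma$, and the classical theory corresponds to $\alpha\to0$.

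All densities are taken with respect to $\mu$. For a density $\pi$ let $Q_\pi=\int\phi\phi^T\pi\,d\mu$. For $0<a\le1$ define
\[
\Pi_a=\Big\{\pi:0\le\pi\le 1/a,\ \int\pi\,d\mu=1\Big\},\qquad \cI(a)=\min_{\pi\in\Pi_a}\frac1d\,\tr(Q_\pi^{-1}).
\]
The function $\cI$ is nondecreasing, and $a\le\cI(a)\le1$. Designs with bounded density were studied by Wynn (1977) and Fedorov (1989), and part (i) of the next proposition is their type of characterization.

\begin{proposition}\label{prop:I}
\begin{enumerate}[(i)]
\item The minimum is attained by $\pi_a=1_A/a$, where $\mu(A)=a$ and $A=\{x\in S:\phi(x)^TQ_{\pi_a}^{-2}\phi(x)>t\}$ for some $t$.
\item For every $\delta>0$, $\cI(a^{1+\delta})\ge e^{-4K^2\delta}\,\cI(a)$.
\end{enumerate}
\end{proposition}

The upper bounds use the following strategies. Fix $0<\epsilon<1$, a bounded positive density $\xi$, and a weight $w>0$ such that $\xi/w$ is a density. The \emph{scheme} $(\xi,w)$ draws $X_1,\ldots,X_n$ independently from $\xi/w$. The draw is repeated, before any response is observed, until
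\begin{equation}\label{eq:accept}
\hat Q=\frac1n\sum_iw(X_i)\phi(X_i)\phi(X_i)^T\succeq(1-\epsilon)Q_\xi .
\end{equation}
The estimator is least squares with weights $w(X_i)$. In particular, $(1,1)$ is uniform sampling with ordinary least squares. The scheme $(1,d/h)$ is that of Cohen and Migliorati (2017), with redrawing as in Haberstich et al.\ (2022). Write $\xi_a=(1-\epsilon)\pi_a+\epsilon$, which is a mixture of two uniform distributions.

\begin{theorem}\label{thm:bound}
Let $0<a\le1$ and $0<\epsilon<1$. If $n\ge d$, then
\begin{equation}\label{eq:lower}
R\ge(1-\epsilon)\,W\,\frac{\{\cI(a)^{1/2}-a^{1/2}\}^2}{1+20a/(\epsilon\alpha)}.
\end{equation}
If $n\ge2\epsilon^{-3}d\log(d/\epsilon)$, then
\begin{equation}\label{eq:upper}
R\le(1-\epsilon)^{-3}\min\Big\{W,\ V\cI(a)+\frac{\eta^2}{a\epsilon}\Big\},
\end{equation}
and the bound is achieved by one of the above schemes.
\end{theorem}

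The lower bound is useful when $a$ is much smaller than $\alpha$, and the second upper bound when $a$ is much larger. For a fixed number of factors this leaves a gap. The next section shows that the gap closes as $p$ grows.

\section{Main results}\label{sec:main}

In all limits $p\to\infty$, unless stated otherwise. The body $S$ and the numbers $K,n,\sigma,\eta$ may depend on $p$ in any way that satisfies the stated conditions.

\begin{theorem}\label{thm:main}
Suppose that $K=o(p^{1/6})$ and $n\ge d$.
\begin{enumerate}[(i)]
\item $R\ge\{1-o(1)\}\,W\cI(\alpha)$.
\item If $n/(d\log d)\to\infty$, then
\begin{equation}\label{eq:main}
R=\{1+o(1)\}\,\frac{(\sigma^2+\eta^2)d}{n}\,\cI(\alpha),
\end{equation}
and this risk is attained by a non-sequential design with weighted least squares.
\item If $\eta^2=O(V)$ and $n/(h_{max}\log d)\to\infty$, it is attained by ordinary least squares, namely by $(\xi_a,1)$ for suitable $a$ and $\epsilon\to0$.
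\end{enumerate}
\end{theorem}

The next theorem is the all-bias principle. It allows higher degrees.

\begin{theorem}\label{thm:BD}
Suppose that $n\ge d$ and
\begin{equation}\label{eq:range}
K\{1+\log(1/\alpha)\}=o(p^{1/2}).
\end{equation}
\begin{enumerate}[(i)]
\item $\cI(\alpha)\to1$, and the three conclusions of Theorem \ref{thm:main} hold. One can take the scheme $(1,d/h)$ in the second and the uniform scheme $(1,1)$ in the third. Moreover, $\int|h/d-1|\,d\mu\to0$.
\item Suppose also that $\alpha$ is bounded away from zero and $n/d\to\infty$. If a non-sequential strategy has maximal risk at most $\{1+o(1)\}W$, then $\sup_F|\bar\xi(F)-\mu(F)|\to0$.
\end{enumerate}
\end{theorem}

For fixed $K$, condition \eqref{eq:range} allows the squared model error to be smaller than the variance by any factor $\exp\{o(p^{1/2})\}$. The principle thus extends far beyond the case of equal bias and variance. In this range the design needs no knowledge of $\sigma$ or $\eta$.

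The geometric fact used in the proofs is now stated. The problem is affinely invariant, so it is assumed from here on that $S$ is isotropic: $X\sim\mu$ has mean zero and covariance $I$. Let $\psi(x)$ list the monomials of degree exactly $K$, scaled so that
\[
\psi(x)^T\psi(y)=(x^Ty/p)^K,
\]
and padded with zeros to length $d$.

\begin{proposition}\label{prop:shell}
If $K=o(p^{1/2})$, the basis $\phi$ can be chosen so that $\|d^{-1/2}\phi-\psi\|\to0$.
\end{proposition}

Since $|\psi(x)|^2=(|x|^2/p)^K$, the worth of an observation is essentially determined by its distance from the centre. In a convex body of high dimension, nearly all points are at the same distance.

The results are now compared with earlier ones. Huber (1975) and Wiens (1990, 1992) fix ordinary least squares and find minimax densities for particular models and regions. Waite and Woods (2022) consider random designs for the same estimator. Wiens (2000), Nie et al.\ (2018) and Azriel (2021) use weighted least squares and obtain the densities proportional to $h^{1/2}$ or to $\max\{(h_0h)^{1/2},h\}$, where $h_0$ is a constant. By Theorem \ref{thm:BD}, all the densities of this form approach the uniform one in $L^1$ when $K=o(p^{1/2})$. Upper bounds of order $W$ are known for arbitrary linear models (Cohen and Migliorati, 2017; Chen and Price, 2019; Dolbeault and Chkifa, 2024). The matching lower bounds in that literature concern specially chosen models. Theorems \ref{thm:main} and \ref{thm:BD} give the exact constant for each convex region, over all strategies, together with its dependence on the size of the model error.

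Proposition \ref{prop:shell} serves as a tool here. It is related to the central limit theorem for inner products of Jiang et al.\ (2020). It is also related to the Marchenko--Pastur laws for random tensors of Yaskov (2021), for independent coordinates, and Cheng and Mikulincer (2026), for exchangeable unconditional vectors. The condition $K=o(p^{1/2})$ already appears in Yaskov's theorem.

\section{Polynomial alternatives and heteroscedasticity}

An $L^2$ neighbourhood contains very irregular functions, whereas Box and Draper took the true response to be a polynomial of higher degree. Let $R_L$ be the minimax risk when ${\cal M}$ is restricted to polynomials of degree at most $L$.

\begin{theorem}\label{thm:poly}
Suppose that $|x|\le rp^{1/2}$ on the isotropic body $S$, and let $J\ge3$ be odd with $r\sin\{\pi/(2J)\}\le1$. If $\alpha p/K^2\to\infty$, then $R_{JK}\ge\{1-o(1)\}V$. If also $\eta=o(\sigma)$ and $n/(d\log d)\to\infty$, then $R_{JK}/V\to1$.
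\end{theorem}

For the cube, $r=3^{1/2}$ and $J=3$. Thus cubic alternatives suffice for a first-order model, and alternatives of degree six suffice for a second-order model.

Normality is used only in the lower bounds. The upper bounds require only that, given the design, the errors are uncorrelated with mean zero and variance at most $\sigma^2$. All the theorems therefore remain true if the supremum in the minimax risk is also taken over such errors, which may be heteroscedastic.

\section{Illustrations}

Let
\[
\Psi(s)=\sup_\lambda\Big\{\lambda s-\log\int_0^1e^{3\lambda x^2}dx\Big\},
\]
which increases continuously from $0$ to $\infty$ on $[1,3]$.

\begin{proposition}\label{prop:ex}
\begin{enumerate}[(i)]
\item On the cube, if $K$ is fixed and $p^{-1}\log(1/a)\to\Psi(s)$ for some $s\in[1,3]$, then $\cI(a)\to s^{-K}$.
\item On the simplex, if $K=1$ and $p^{-1/2}\log(1/a)\to b<\infty$, then $\limsup\cI(a)\le1/(1+b^2)$.
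\item On the cube, if $K/p^{1/2}\to\infty$, $\eta^2=V$ and $n/(h_{max}\log d)\to\infty$, then $R/W\to0$.
\item Let $K=1$ and let $\eta$ be arbitrary. On the cube, $\limsup_{p\to\infty}\limsup_{n\to\infty}R_2/V\le1/3$. On the simplex, $\limsup_{n\to\infty}R_L/V\le(1+2L^2)^2/(p+1)$.
\end{enumerate}
\end{proposition}

Part (i) and Theorem \ref{thm:main} give the whole transition on the cube, from the all-bias value $R/W=1$ to the classical value $3^{-K}$. The figure in the introduction is $\Psi(2)\approx0.57$. Parts (ii) and (iii) show that the exponent in \eqref{eq:range} cannot be increased, for either $\log(1/\alpha)$ or $K$. Part (iv) shows that the degree three in Theorem \ref{thm:poly} is the smallest possible for a first-order model on the cube, and that the degree must depend on the region.

By part (iii), formula \eqref{eq:main} can fail when $K$ is much larger than $p^{1/2}$. Whether it holds for all $\alpha$ when $K$ lies between $p^{1/6}$ and $p^{1/2}$ is not settled here. Neither is the exact risk when $n$ is proportional to $d$.

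\section{Proofs}

The following known results are used.
\begin{enumerate}[(A)]
\item Every log-concave law $\nu$ satisfies the Poincar\'e inequality $\var_\nu(f)\le C\|\cov(\nu)\|_{op}E_\nu|\nabla f|^2$. This was conjectured by Kannan et al.\ (1995) and is Theorem 1.1 of Bizeul et al.\ (2026); see also Balasubramanian and Kasiviswanathan (2026). For vector or tensor valued $f$ it is summed over the coordinates. By Gromov and Milman (1983), it implies $\mu(|f-Ef|>t)\le Ce^{-ct}$ for $1$-Lipschitz $f$. In particular,
\begin{equation}\label{eq:shell}
E\exp\big(c\,\big||X|-p^{1/2}\big|\big)\le C .
\end{equation}
\item An isotropic convex body satisfies $|x|\le p+1$ (Kannan et al., 1995).
\item Let $T_K$ be the Chebyshev polynomial. For a vector $q$ of polynomials of degree at most $K$, $t>0$ and $\lambda\ge1$,
\[
\mu\{|q|>tT_K(2\lambda-1)\}\le\mu\{|q|>t\}^\lambda .
\]
This is the dilation lemma of Nazarov et al.\ (2003) combined with the Remez inequality; see Fradelizi (2009).
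\item If log-concave densities on the line converge weakly to $N(0,1)$, then they converge pointwise to its density (Cule and Samworth, 2010, Proposition 2).
\end{enumerate}
With $u=|x|/p^{1/2}$ we have $|\psi|=u^K$ and $|u^K-1|\le e^{K|u-1|}-1$. Hence \eqref{eq:shell} gives, for $K=o(p^{1/2})$,
\begin{equation}\label{eq:psi}
\|u-1\|\le Cp^{-1/2},\qquad \big\||\psi|-1\big\|\le CKp^{-1/2}.
\end{equation}

\subsection*{Proof of Proposition \ref{prop:I}}

For bounded $f\ge0$ let $f^*(s)=\inf\{t:\mu(f>t)\le s\}$ and
\[
E_a(f)=\max_{\pi\in\Pi_a}\int f\pi\,d\mu=\int_0^1f^*(as)\,ds .
\]
The matrices $Q_\pi$, $\pi\in\Pi_a$, form a compact convex set that contains $I$. So a minimizer $\pi_a$ exists, and $Q=Q_{\pi_a}$ is invertible. Differentiating in the direction $\pi-\pi_a$ shows that $\pi_a$ attains $E_a(|Q^{-1}\phi|^2)$. The polynomial $|Q^{-1}\phi|^2$ is not constant, so its level sets are null, and (i) follows.

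For $q=D\phi$, with $D$ a nonzero $d\times d$ matrix, the Cauchy--Schwarz inequality gives
\[
\Big(\int q^T\phi\,d\mu\Big)^2=(\tr D)^2\le\tr(Q^{-1})\,\tr(DQD^T)\le d\,\cI(a)\,E_a(|q|^2),
\]
with equality for $D=Q^{-1}$. Therefore
\begin{equation}\label{eq:dual}
d\,\cI(a)=\max_{q=D\phi}\ \Big(\int q^T\phi\,d\mu\Big)^2\Big/E_a(|q|^2).
\end{equation}
By (C), for $0<s<1$,
\[
|q|^*(a^{1+\delta}s)\le|q|^*\{(as)^{1+\delta}\}\le T_K(1+2\delta)\,|q|^*(as).
\]
Also $T_K(1+2\delta)\le\cosh(2K\delta^{1/2})\le e^{2K^2\delta}$. Squaring, integrating over $s$ and using \eqref{eq:dual} proves (ii). \qed

\subsection*{Proof of Theorem \ref{thm:bound}}

Let $Q$ and $A$ be as above, and put $q_0=Q^{-1}\phi/\{d\,\cI(a)\}^{1/2}$. Then
\[
\int q_0^T\phi\,d\mu=\{d\,\cI(a)\}^{1/2},\qquad\int_A|q_0|^2d\mu=a .
\]
The mean of $|q_0|^2$ over its upper level set $A$ is one, so $|q_0|\le1$ outside $A$. Hence $q=q_01_{S\setminus A}$ satisfies $|q|\le1$, $\|q-q_0\|^2=a$ and
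\[
\int q^T\phi\,d\mu\ge d^{1/2}\{\cI(a)^{1/2}-a^{1/2}\}\ge0 .
\]
Now \eqref{eq:lower} follows from \eqref{eq:vt2} in Lemma \ref{lem:vt} below.

For the upper bound, let $h_\xi=\phi^TQ_\xi^{-1}\phi$. By the matrix Chernoff inequality (Tropp, 2015, Theorem 5.1.1), a single draw violates \eqref{eq:accept} with probability at most $d\exp\{-\epsilon^2n/(2\sup wh_\xi)\}$. This is at most $\epsilon$ if
\begin{equation}\label{eq:n}
n\ge2\epsilon^{-2}\log(d/\epsilon)\sup wh_\xi .
\end{equation}
Redrawing then increases the expectation of a nonnegative variable by a factor of at most $(1-\epsilon)^{-1}$. With $g=m-\ell$, and subscripts denoting values at $X_i$,
\[
\hat\beta-\beta=\hat Q^{-1}n^{-1}\sum_iw_i\phi_i(g_i+\ve_i).
\]

If $\xi=1$, the summands of a single draw are independent with mean zero. The risk is therefore at most
\begin{equation}\label{eq:unb}
(1-\epsilon)^{-3}\,n^{-1}\int wh\,(\sigma^2+g^2)\,d\mu .
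\end{equation}
The choice $w=d/h$ gives the first bound in \eqref{eq:upper}.

Next let $\xi=\xi_a$. Then $\xi\le1/a$, $Q_\xi\succeq\epsilon I$ and $\tr(Q_\xi^{-1})\le d\,\cI(a)/(1-\epsilon)$. Take $w=(1-\epsilon+\epsilon h_\xi/d)^{-1}$. Then $\xi/w$ is a density, $w\le(1-\epsilon)^{-1}$ and $wh_\xi\le d/\epsilon$, so \eqref{eq:n} holds. Given the design, the total variance of $\hat\beta$ is at most
\[
\frac{\sigma^2\,\tr(\hat Q^{-1})}{n(1-\epsilon)}\le\frac{V\cI(a)}{(1-\epsilon)^3}.
\]
The conditional bias $b$ is the coefficient vector of the weighted projection of $g$, so
\[
\epsilon(1-\epsilon)|b|^2\le b^T\hat Qb\le n^{-1}\sum_iw_ig_i^2 .
\]
For a single draw the right-hand side has expectation $\int g^2\xi\,d\mu\le\eta^2/a$. This gives the second bound. \qed

\medskip
The same argument applies to $w=1$ when $n\ge2\epsilon^{-3}h_{max}\log(d/\epsilon)$, because $h_\xi\le h/\epsilon$. The maximal risks of $(1,1)$ and $(\xi_a,1)$ are then at most
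\begin{equation}\label{eq:ols}
(1-\epsilon)^{-3}\big(V+\eta^2h_{max}/n\big)\quad\text{and}\quad(1-\epsilon)^{-3}\big\{V\cI(a)+\eta^2/(a\epsilon)\big\},
\end{equation}
respectively.

\begin{lemma}\label{lem:vt}
Let $q:S\to\mathbb R^d$ be bounded and Borel, and within $L^2$ distance $\Delta>0$ of a vector of polynomials of degree at most $K$. Put $N=\int q^T\phi\,d\mu$. Consider a strategy, and suppose either that $|q|^2\le B$ on $S$, or that the strategy is non-sequential and $\int|q|^2d\bar\xi\le B$. Then, for $0\le v<\eta^2$, its maximal risk is at least
\begin{equation}\label{eq:vt}
N^2\Big/\Big\{\frac{nB}{\sigma^2+v}+\frac{10\,d\Delta^2}{\eta^2-v}\Big\}.
\end{equation}
For $v=0$, only responses of the form $\theta^Tq$ are needed. If $n\ge d$ and $0<\epsilon\le1$, the maximal risk is at least
\begin{equation}\label{eq:vt2}
W\,\Big(1-\frac{\epsilon d}{n}\Big)\frac{N^2/d}{B+20\Delta^2/(\epsilon\alpha)}.
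\end{equation}
\end{lemma}

\noindent{\it Proof of Lemma \ref{lem:vt}.}
The response $\theta^Tq$ has coefficient vector $G\theta$, where $G=\int\phi q^Td\mu$ and $\tr\,G=N$. Its squared distance from the model is $\theta^T\Gamma\theta$, where $\Gamma\succeq0$ and $\tr\,\Gamma\le\Delta^2$. After a common rotation of $q$ and $\phi$, we have $\Gamma\preceq{\rm diag}(s_j^2)$ with $s_j>0$ and $\sum s_j^2\le1.001\Delta^2$.

Let the $\theta_j$ be independent with densities $b_j^{-1}\cos^2\{\pi\theta_j/(2b_j)\}$ on $[-b_j,b_j]$, where $b_j^2=0.99(\eta^2-v)/(ds_j^2)$. Then $\theta^T\Gamma\theta\le0.99(\eta^2-v)$. The Fisher information of this prior has trace
\[
J_0=\sum_j\pi^2/b_j^2\le10\,d\Delta^2/(\eta^2-v).
\]
The van Trees inequality (Gill and Levit, 1995) states that
\begin{equation}\label{eq:GL}
E|\hat\beta-G\theta|^2\ge(\tr\,G)^2/(J_1+J_0),
\end{equation}
where $J_1$ is the prior mean of the trace of the Fisher information of the data. The design rules contribute factors free of $\theta$ to the likelihood, so the information is the sum of the expected conditional informations of the $Y_i$ given $X_i$ and the past. For $v=0$ take $m=\theta^Tq\in{\cal M}$. Then $J_1\le nB/\sigma^2$, which proves \eqref{eq:vt}.

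Let $v>0$. By uniform approximation we may assume that $q$ takes finitely many values. Partition $S$ into finitely many cells of measure at most $\rho$, on each of which $q$ is constant. Take $m=\theta^Tq+Z$, where $Z$ is constant on cells, with independent $N(0,v)$ values that are independent of $\theta$.

Suppose that $X_i$ falls in a cell that was visited $k$ times before. Given $\theta$, $X_i$ and the past, $Y_i$ is normal with variance $\sigma^2\{\sigma^2+(k+1)v\}/(\sigma^2+kv)$. The gradient of its mean in $\theta$ is $q(X_i)\sigma^2/(\sigma^2+kv)$. Its information thus has trace
\[
\frac{\sigma^2|q(X_i)|^2}{(\sigma^2+kv)\{\sigma^2+(k+1)v\}}\le\frac{|q(X_i)|^2}{\sigma^2+v},
\]
and \eqref{eq:GL} holds with $J_1\le nB/(\sigma^2+v)$.

It remains to compare the left-hand side of \eqref{eq:GL} with the maximal risk. We have $E\|Z\|^2=v$, $\var(\|Z\|^2)\le2v^2\rho$, and $\var(\int fZ\,d\mu)\le v\rho\|f\|^2$ for every $f$. Hence, as $\rho\to0$, ${\rm pr}(m\in{\cal M})\to1$ and $E|\beta-G\theta|^2\to0$. Project $\hat\beta$ onto a fixed ball containing all points within distance one of the possible values of $G\theta$. On the event that $m\in{\cal M}$ and $|\beta-G\theta|\le1$, the projection does not increase the loss. Outside this event $|\hat\beta-G\theta|$ is bounded. So, for the projected estimator, the left-hand side of \eqref{eq:GL} is at most the original maximal risk plus $o(1)$. This proves \eqref{eq:vt}.

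For \eqref{eq:vt2}, take $\eta^2-v=\epsilon\min(\eta^2,W)$. Then $W(1-\epsilon d/n)\le(\sigma^2+v)d/n\le W$, and $W/\min(\eta^2,W)\le2/\alpha$. \qed

\subsection*{Proof of Theorems \ref{thm:main} and \ref{thm:BD}}

In both theorems $K=o(p^{1/2})$. Put $Z=||x|-p^{1/2}|$, so that $|\psi|^2\le\exp(2KZ/p^{1/2})$. For $\pi\in\Pi_a$ and large $p$, Jensen's inequality and \eqref{eq:shell} give
\[
\int|\psi|^2\pi\,d\mu\le\Big(\int e^{cZ}\pi\,d\mu\Big)^{2K/(cp^{1/2})}\le(C/a)^{2K/(cp^{1/2})}.
\]
By Proposition \ref{prop:shell}, $\int\psi^T\phi\,d\mu=\{1+o(1)\}d^{1/2}$. Hence \eqref{eq:dual} implies that, uniformly in $a$,
\begin{equation}\label{eq:Ilow}
\cI(a)\ge\{1-o(1)\}\,a^{CK/p^{1/2}} .
\end{equation}

Assume \eqref{eq:range}. Then $\cI(\alpha)\to1$, and one can choose $a=o(\alpha)$ with $\cI(a)\to1$. Applying \eqref{eq:lower} with a fixed $\epsilon$, and then letting $\epsilon\to0$, gives $R\ge\{1-o(1)\}W$. The first bounds in \eqref{eq:upper} and \eqref{eq:ols} match this under the respective conditions. Proposition \ref{prop:shell} and \eqref{eq:psi} give
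\begin{equation}\label{eq:h}
\|(h/d)^{1/2}-1\|\to0,
\end{equation}
so $h/d\to1$ in $L^1$. This proves Theorem \ref{thm:BD}(i).

For Theorem \ref{thm:main}, pass to subsequences. Since the case \eqref{eq:range} is done, we may assume that $K\log(1/\alpha)/p^{1/2}$ is bounded away from zero. Then $\alpha<1$ and $\eta^2=\alpha V$. Put $\delta=(Kp^{1/2})^{-1/2}$. Because $K=o(p^{1/6})$, we have $K^2\delta\to0$ and $\delta p^{1/2}/K\to\infty$. Proposition \ref{prop:I}(ii) and \eqref{eq:Ilow} therefore give
\[
\cI(\alpha^{1\pm\delta})/\cI(\alpha)\to1,\qquad\alpha^\delta/\cI(\alpha)\to0 .
\]
In \eqref{eq:lower} take $a=\alpha^{1+\delta}$. Then $a/\alpha\to0$ and $a/\cI(a)\to0$, which proves (i). In the second bounds of \eqref{eq:upper} and \eqref{eq:ols} take $a=\alpha^{1-\delta}$. Then $\eta^2/a=V\alpha^\delta=o\{V\cI(\alpha)\}$. Since $V\le W$, parts (ii) and (iii) follow on letting $\epsilon\to0$ slowly.

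Finally, suppose that Theorem \ref{thm:BD}(ii) fails. Along a subsequence there are constants $\alpha_0,t>0$ and sets $F$ with $\alpha\ge\alpha_0$ and $\mu(F)-\bar\xi(F)\ge t$. Put
\[
f=1_F-\mu(F),\qquad\delta=\alpha_0t/21,\qquad q=(1+\delta f)\phi/|\phi| .
\]
By \eqref{eq:h}, $\|q-d^{-1/2}\phi\|\le\delta+o(1)$ and $N=\{1+o(1)\}d^{1/2}$. Also $\int|q|^2d\bar\xi\le1-2\delta t+\delta^2$. By \eqref{eq:vt2} with $\epsilon=1$, the maximal risk is at least
\[
\frac{\{1-o(1)\}W}{1-2\delta t+21\delta^2/\alpha_0}=\frac{\{1-o(1)\}W}{1-\alpha_0t^2/21},
\]
which is a contradiction. \qed

\subsection*{Proof of Theorem \ref{thm:poly}}

The assumption implies $K=o(p^{1/2})$. The function
\[
\tau(u)=\sin\big[J\arcsin\big\{u\sin\big(\pi/(2J)\big)\big\}\big]
\]
is an odd polynomial of degree $J$, with $\tau(1)=1$ and $|\tau|\le1$ on $[0,r]$. As $J\ge3$, we have $|\tau'|\le3$ on $[0,3/2]$. It follows that $|\tau(u)^K-1|\le4K|u-1|$ on $[0,r]$.

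With $u=|x|/p^{1/2}$, put $q=\{\tau(u)/u\}^K\psi$. Since $\tau(u)/u$ is a polynomial in $u^2$, the entries of $q$ are polynomials of degree at most $JK$. On $S$, $|q|=|\tau(u)|^K\le1$. By \eqref{eq:psi},
\[
\|q-\psi\|=\|\tau(u)^K-u^K\|\le CK/p^{1/2}.
\]
Proposition \ref{prop:shell} then gives $N=\{1+o(1)\}d^{1/2}$, and \eqref{eq:vt} with $v=0$ gives
\[
R_{JK}\ge\frac{\{1-o(1)\}V}{1+CK^2/(p\alpha)} .
\]
The last assertion follows from $R_{JK}\le R$ and \eqref{eq:upper}. \qed

\subsection*{Proof of Proposition \ref{prop:shell}}

The idea is to compare the law of $x^TX/p^{1/2}$, for typical $x$, with a gamma law, and then to use the orthogonal polynomials of the latter.

Choose $\omega\to\infty$ such that $T=\omega K^{1/2}=o(p^{1/4})$. Let $f_x$ be the Lebesgue density of $x^TX/p^{1/2}$, which is log-concave. By Lemma \ref{lem:mgf} below and \eqref{eq:shell}, there are $0<\gamma\le Cp^{-1/2}$ and a set $S_0\subset S$ with $\mu(S_0)\to1$ that have the following property. Uniformly in $x\in S_0$, $K(|x|^2/p-1)\to0$ and the cumulant generating function of $f_x$ is
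\begin{equation}\label{eq:cgf}
t^2/2+\gamma t^3/6+o(1)\quad\text{uniformly in }|t|\le T .
\end{equation}
Let $f$ be the gamma density with shape $4/\gamma^2$, standardized to mean zero and variance one. It is log-concave, and it also satisfies \eqref{eq:cgf}, because $\gamma^2T^4\to0$.

We first show that
\begin{equation}\label{eq:ratio}
f_x(y)/f(y)\to1\quad\text{uniformly in }x\in S_0,\ |y|\le T/2 .
\end{equation}
Take any such sequences $x$ and $y$. Since $\gamma T\to0$, there is a $t$ with $|t|\le0.6T$ and $t+\gamma t^2/2=y$. Tilt either density exponentially with parameter $t$, and shift it by $-y$. The resulting density is log-concave, and by \eqref{eq:cgf} its cumulant generating function tends pointwise to that of $N(0,1)$. By (D), its value at zero tends to $(2\pi)^{-1/2}$. So both $f_x(y)$ and $f(y)$ are asymptotic to $(2\pi)^{-1/2}\exp(t^2/2+\gamma t^3/6-ty)$, which proves \eqref{eq:ratio}.

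Let $P_k$ be the monic orthogonal polynomials of $f$. They are rescaled Laguerre polynomials and satisfy
\[
P_{k+1}(y)=(y-k\gamma)P_k(y)-c_kP_{k-1}(y),\qquad c_k=k\{1+(k-1)\gamma^2/4\}.
\]
Hence $\int P_K^2f\,dy=c_1\cdots c_K=\{1+o(1)\}K!$. The zeros of $P_K$ are the eigenvalues of the corresponding tridiagonal matrix. They lie in $[-3K^{1/2},3K^{1/2}]$, and their sum is $\gamma K(K-1)/2$. For $x\in S_0$ it follows that
\begin{equation}\label{eq:diag}
P_K(|x|^2/p^{1/2})=(|x|^2/p^{1/2})^K\exp\{O(K^2/p)\}=\{1+o(1)\}p^{K/2}.
\end{equation}
For $|y|\ge T/2$ and large $\omega$,
\[
P_K(y)^2\le(2|y|)^{2K}\le T^{2K}\exp(T|y|/2-T^2/4).
\]
By \eqref{eq:cgf} at $t=\pm T/2$, this range contributes to $\int P_K^2f_x\,dy$ at most
\[
2T^{2K}e^{-T^2/10}\le2K!\,(e\omega^2e^{-\omega^2/10})^K=o(K!).
\]
Together with \eqref{eq:ratio}, this gives
\begin{equation}\label{eq:offdiag}
\int P_K^2f_x\,dy\le\{1+o(1)\}K!\quad\text{uniformly in }x\in S_0 .
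\end{equation}

Consider the symmetric integral operator on $L^2(S_0,\mu)$ with kernel $p^{-K/2}P_K(x^Ty/p^{1/2})$. Its rank is at most $d$. List its nonzero eigenvalues, padded with zeros, as $\lambda_1,\ldots,\lambda_d$. By \eqref{eq:diag}, $\sum\lambda_j\to1$. By \eqref{eq:offdiag} and $d=\{1+o(1)\}p^K/K!$, we have $d\sum\lambda_j^2\le1+o(1)$. Therefore $d^{-1}\sum(d\lambda_j-1)^2\to0$, and $d-o(d)$ of the eigenvalues are at least $\{1-o(1)\}/d$.

The kernel differs from $\psi(x)^T\psi(y)$ by a polynomial of degree less than $K$ in $x$. The difference thus has rank at most $dK/(p+K)=o(d)$. By Weyl's inequalities, $\int_{S_0}\psi\psi^Td\mu$ also has $d-o(d)$ eigenvalues that are at least $\{1-o(1)\}/d$. The same holds for the larger matrix $\Sigma=\int\psi\psi^Td\mu$, so $\tr(\Sigma^{1/2})\ge\{1-o(1)\}d^{1/2}$.

On the nonzero coordinates of $\psi$ put $\phi=\Sigma^{-1/2}\psi$, and complete this to an orthonormal basis. Then, by \eqref{eq:psi},
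\[
\|d^{-1/2}\phi-\psi\|^2=1-2d^{-1/2}\tr(\Sigma^{1/2})+\|\psi\|^2\to0 . \qquad\qed
\]

\begin{lemma}\label{lem:mgf}
Let $\Lambda(z)=\log\int e^{z^Ty}\mu(dy)$ and $T=o(p^{1/4})$. There is a number $0<\gamma\le Cp^{-1/2}$ such that, for $X\sim\mu$,
\[
\sup_{|t|\le T}\big|\Lambda(tX/p^{1/2})-t^2/2-\gamma t^3/6\big|\to0\quad\text{in probability.}
\]
\end{lemma}

\noindent{\it Proof of Lemma \ref{lem:mgf}.}
Let $\Lambda_j(z)$ be the $j$th derivative of $\Lambda$. It is the $j$th cumulant tensor of the tilted law proportional to $e^{z^Ty}\mu(dy)$, which is log-concave. Square brackets denote contraction of tensors.

\emph{Step 1: cumulant bounds.} Call $z$ regular if $\|\Lambda_2(z)-I\|_{op}<1$. At a regular point, for every vector $e$ and symmetric matrix $A$,
\begin{equation}\label{eq:cum}
|\Lambda_3[e]|\le C|e|,\qquad|\Lambda_3[A]|\le C|A|,\qquad|\Lambda_4[A]|\le C|A|,\qquad|\Lambda_4[e]|\le C|e| .
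\end{equation}
Indeed, let $Z$ have the centred tilted law. By (A), $\var(Z^TAZ)\le C|A|^2$. For a symmetric matrix $A'$ and a symmetric $3$-tensor $D$,
\begin{align*}
\Lambda_3[e,A]&=\cov(e^TZ,Z^TAZ),\\
\Lambda_4[A,A']&=\cov(Z^TAZ,Z^TA'Z)-2\tr(A\Lambda_2A'\Lambda_2),\\
\Lambda_4[e,D]&=\cov(e^TZ,\ D[Z,Z,Z]-3D[\Lambda_2,Z]).
\end{align*}
The last polynomial has gradient $3D[ZZ^T-\Lambda_2]$, whose mean square is at most $C|D|^2$. By (A), its variance is at most $C|D|^2$ as well. The Cauchy--Schwarz inequality now gives \eqref{eq:cum}.

\emph{Step 2: regularity.} Put $s_0=T/p^{1/2}$, so that $s_0^4p\to0$. By \eqref{eq:cum}, the function
\[
N_s(x)=\min\{1,\|\Lambda_2(sx)-I\|_{op}\}
\]
is $C|s|$-Lipschitz. Let $s_1\le s_0$ be the largest number such that $EN_s(X)\le1/2$ for all $|s|\le s_1$. For these $s$, (A) shows that $sX$ is irregular with probability at most $C\exp(-cp^{1/4})$. By (B), all the variables below are bounded by a fixed power of $p$. Irregular points therefore contribute less than any power of $1/p$ to their expectations, and these terms are omitted from the bounds.

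Let $|s|\le s_1$ and $B_s=E\Lambda_2(sX)-I$. Using $EX=0$, the Cauchy--Schwarz inequality, (A) and \eqref{eq:cum},
\[
\Big|\frac{d}{ds}\tr(B_sA)\Big|=\big|E\{X^T\Lambda_3(sX)[A]\}\big|\le Cp^{1/2}|s|\,\{E|\Lambda_4(sX)[A]|^2\}^{1/2}\le Cp^{1/2}|s|\,|A| .
\]
Hence $|B_s|\le Cs^2p^{1/2}$.

The fluctuation $H=\Lambda_2(sX)-E\Lambda_2(sX)$ is controlled by a fourth moment, in the spirit of Huang and Tropp (2021). Its partial derivatives in $x$ satisfy $e^T\sum_i(\partial_iH)^2e=s^2|\Lambda_3[e]|^2$, so $\sum_i(\partial_iH)^2\preceq Cs^2I$. Applying (A) to $He$ gives $EH^2\preceq Cs^2I$. Also $\sum_i|\partial_i(H^2)|^2\le4\sum_i|H\partial_iH|^2\le Cs^2\tr(H^2)$. Applying (A) to $H^2$ gives
\[
E\,\tr(H^4)\le|EH^2|^2+Cs^2E\,\tr(H^2)\le Cs^4p .
\]
Thus $EN_s(X)\le|B_s|+\{E\,\tr(H^4)\}^{1/4}\to0$, uniformly in $|s|\le s_1$. By continuity, $s_1=s_0$ for large $p$.

\emph{Step 3: the expansion.} Let $\kappa=\Lambda_3(0)$, so that $|\kappa|^2\le Cp$. For $|s|\le s_0$ define
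\begin{align*}
F_s(x)&=\Lambda(sx)-s^2|x|^2/2-s^3\kappa[x,x,x]/6,\\
v_s(x)&=\Lambda_1(sx)-sx-s^2\kappa[x,x]/2,\\
U_s(x)&=\Lambda_2(sx)-I-s\kappa[x].
\end{align*}
Then
\[
\partial_sF_s=x^Tv_s,\qquad\partial_sv_s=U_sx,\qquad\nabla_xv_s=sU_s,\qquad\nabla_xU_s=s\int_0^s\Lambda_4(rx)[x]\,dr .
\]
Since $EU_s=B_s$, (A) and \eqref{eq:cum} give $E|U_s|^2\le Cs^4p$. It follows that $E|v_s-Ev_s|^2\le Cs^6p$ and $|Ev_s|\le C|s|^3p$. By isotropy,
\[
E|X^Tv_s|\le|Ev_s|+p^{1/2}(E|v_s-Ev_s|^2)^{1/2}\le C|s|^3p .
\]
Hence $E\sup_{|s|\le s_0}|F_s(X)|\le Cs_0^4p\to0$.

Finally, $|X|^2$ has mean $p$ and variance at most $Cp$. The variable $\kappa[X,X,X]$ has mean $|\kappa|^2$. Two applications of (A) bound its variance by
\[
CE|\kappa[X,X]|^2\le C(|\kappa[I]|^2+|\kappa|^2)\le Cp .
\]
As $s_0^2p^{1/2}\to0$, both variables may be replaced by their means. Setting $s=t/p^{1/2}$ gives the expansion with coefficient $|\kappa|^2/p^{3/2}$. Since $T^3/p\to0$, we may take $\gamma=|\kappa|^2/p^{3/2}+1/p$. \qed

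\subsection*{Proof of Proposition \ref{prop:ex}}

(i) The isotropic cube is $[-3^{1/2},3^{1/2}]^p$. By Cram\'er's theorem, $A_t=\{|x|^2\ge tp\}$ has measure $\exp\{-p\Psi(t)+o(p)\}$ for $1<t<3$. For $s<t<3$,
\[
E_a(|\psi|^2)\le t^K+3^K\mu(A_t)/a\to t^K,
\]
and always $E_a(|\psi|^2)\le3^K$. So \eqref{eq:dual} and Proposition \ref{prop:shell} give $\liminf\cI(a)\ge s^{-K}$.

The reverse bound is trivial for $s=1$. For $1<t<s$, the density $\pi=(1-\epsilon)1_{A_t}/\mu(A_t)+\epsilon$ eventually belongs to $\Pi_a$. By symmetry under sign changes, each product of $K$ distinct coordinates is an eigenvector of $Q_\pi$. By symmetry under permutations, the common eigenvalue is
\[
\int(|x|^2/p)^K\pi\,d\mu+O(1/p)\ge(1-\epsilon)t^K-o(1).
\]
The remaining $d-\binom pK=o(d)$ eigenvalues are at least $\epsilon$. Now let $t\to s$ and $\epsilon\to0$.

(ii) The vertices $v_0,\ldots,v_p$ of the isotropic simplex satisfy $|v_j|^2=p(p+2)$. A uniformly chosen vertex $v$ has mean zero and covariance $(p+2)I$. Let $t=1-a^{1/p}$, so that $tp^{1/2}\to b$. With $X\sim\mu$ independent of $v$, the point $tv+(1-t)X$ has density at most $(1-t)^{-p}=1/a$. Its mean is zero and its covariance is $\{t^2(p+2)+(1-t)^2\}I$, which gives the claim.

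(iii) Let $\rho=(\int h^{1/2}d\mu)^2/d$, and take $\xi=1$ and $w=(\rho d/h)^{1/2}$. This is the design of Wiens (2000). Then $wh\le h_{max}$, and \eqref{eq:unb} gives $R/W\le\rho+o(1)$. Since $\rho^{1/2}$ is the Hellinger affinity of $\mu$ and $(h/d)\mu$, it suffices to show that these laws are asymptotically singular.

Under $(h/d)\mu$, a multi-index $k$ with $\sum k_i\le K$ is chosen uniformly. The coordinates are then independent, and the density of the $i$th is the square of the orthonormal Legendre polynomial of degree $k_i$. Its second moment is
\[
3(2k_i^2+2k_i-1)/(4k_i^2+4k_i-3),
\]
which equals $1$ if $k_i=0$ and exceeds $3/2$ otherwise. The number of nonzero $k_i$ is hypergeometric with mean $pK/(p+K)$, and this is much larger than $p^{1/2}$. By Chebyshev's inequality, $(|X|^2-p)/p^{1/2}\to\infty$ in probability. Under $\mu$ the same statistic is bounded in probability, so $\rho\to0$.

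(iv) On the cube, give a fraction $1-\epsilon$ of the runs to replicates of $\{\pm3^{1/2}\}^p$ and the rest to replicates of $\{\pm1\}^p$. For quadratic $m$, the contrasts of the first part are unbiased for the slopes of $\ell$, and the mean of the second is unbiased for its intercept. As $n\to\infty$, the risk divided by $V$ tends to $[p/\{3(1-\epsilon)\}+1/\epsilon]/(p+1)$. Let $p\to\infty$ and then $\epsilon\to0$.

On the simplex we use the duality of Elfving (1952). Let $M$ be the maximum of $\int q^T\phi\,d\mu$ over vectors $q$ of polynomials of degree at most $L$ with $|q|\le1$ on $S$. By finite-dimensional duality, this functional equals a finite sum $\sum_ic_i^Tq(x_i)$ with $x_i\in S$ and $\sum_i|c_i|=M$. Allocate runs to $x_i$ in proportion to $|c_i|$, and let $\bar Y_i$ be the mean response there. Then $\sum_ic_i\bar Y_i$ is unbiased for $\beta$, so $\limsup_nR_L/V\le M^2/(p+1)$.

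To bound $M$, take $\phi=(1,x^T)^T$, and let $\tilde q$ consist of the last $p$ entries of $q$. Write $X=\sum_jb_jv_j$, where $(b_0,\ldots,b_p)$ is Dirichlet with unit parameters. Weighting by $(p+1)b_j$ turns the law of $X$ into that of $(1-U)X+Uv_j$, where $U\sim{\rm Beta}(1,p+1)$ is independent of $X$. As $\sum_jv_j=0$,
\[
E\{X^T\tilde q(X)\}=\frac1{p+1}\sum_jE\,v_j^T\big[\tilde q\{(1-U)X+Uv_j\}-\tilde q(X)\big]\le2L^2|v_0|\,EU\le2L^2 .
\]
The first inequality is Markov's inequality for polynomials on the segment from $X$ to $v_j$. Hence $M\le1+2L^2$. \qed

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{2pt}

Azriel, D. (2021). Optimal minimax random designs for weighted least squares estimators. arXiv:2112.14178.

Balasubramanian, K. and Kasiviswanathan, S. (2026). A dimension-free bound on the Poincar\'e constant of isotropic log-concave measures. arXiv:2610.07728.

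Bizeul, P., Klartag, B. and Lehec, J. (2026). Presenting a proof of the Kannan--Lov\'asz--Simonovits conjecture. arXiv:2610.05474.

Box, G. E. P. and Draper, N. R. (1959). A basis for the selection of a response surface design. \emph{J. Amer. Statist. Assoc.} 54, 622--654.

Chen, X. and Price, E. (2019). Active regression via linear-sample sparsification. \emph{Proc. Conference on Learning Theory}.

Cheng, F. and Mikulincer, D. (2026). Marchenko--Pastur law for tensor powers of exchangeable unconditional vectors. arXiv:2607.21759.

Cohen, A. and Migliorati, G. (2017). Optimal weighted least-squares methods. \emph{SMAI J. Comput. Math.} 3, 181--203.

Cule, M. and Samworth, R. (2010). Theoretical properties of the log-concave maximum likelihood estimator of a multidimensional density. \emph{Electron. J. Stat.} 4, 254--270.

Dolbeault, M. and Chkifa, M. A. (2024). Randomized least-squares with minimal oversampling and interpolation in general spaces. \emph{SIAM J. Numer. Anal.} 62; arXiv:2306.07435.

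Elfving, G. (1952). Optimum allocation in linear regression theory. \emph{Ann. Math. Statist.} 23, 255--262.

Fedorov, V. V. (1989). Optimal design with bounded density: optimization algorithms of the exchange type. \emph{J. Statist. Plann. Inference} 22, 1--13.

Fradelizi, M. (2009). Concentration inequalities for $s$-concave measures of dilations of Borel sets and applications. \emph{Electron. J. Probab.} 14, 2068--2090.

Galil, Z. and Kiefer, J. (1977). Comparison of Box--Draper and D-optimum designs for experiments with mixtures. \emph{Technometrics} 19, 441--444.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1, 59--79.

Gromov, M. and Milman, V. D. (1983). A topological application of the isoperimetric inequality. \emph{Amer. J. Math.} 105, 843--854.

Haberstich, C., Nouy, A. and Perrin, G. (2022). Boosted optimal weighted least-squares. \emph{Math. Comp.} 91, 1281--1315.

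Huang, D. and Tropp, J. A. (2021). From Poincar\'e inequalities to nonlinear matrix concentration. \emph{Bernoulli} 27, 1724--1744.

Huber, P. J. (1975). Robustness and designs. In \emph{A Survey of Statistical Design and Linear Models}. North-Holland.

Jiang, H., Lee, Y. T. and Vempala, S. S. (2020). A generalized central limit conjecture for convex bodies. In \emph{Geometric Aspects of Functional Analysis}; arXiv:1909.13127.

Kannan, R., Lov\'asz, L. and Simonovits, M. (1995). Isoperimetric problems for convex bodies and a localization lemma. \emph{Discrete Comput. Geom.} 13, 541--559.

Karson, M. J., Manson, A. R. and Hader, R. J. (1969). Minimum bias estimation and experimental design for response surfaces. \emph{Technometrics} 11, 461--475.

Nazarov, F., Sodin, M. and Volberg, A. (2003). The geometric Kannan--Lov\'asz--Simonovits lemma, dimension-free estimates for the distribution of the values of polynomials, and the distribution of the zeros of random analytic functions. \emph{St. Petersburg Math. J.} 14, 351--366.

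Nie, R., Wiens, D. P. and Zhai, Z. (2018). Minimax robust active learning for approximately specified regression models. \emph{Canad. J. Statist.} 46, 104--122.

Tropp, J. A. (2015). An introduction to matrix concentration inequalities. \emph{Found. Trends Mach. Learn.} 8, 1--230.

Waite, T. W. and Woods, D. C. (2022). Minimax efficient random experimental design strategies with application to model-robust design for prediction. \emph{J. Amer. Statist. Assoc.} 117, 1452--1465.

Wiens, D. P. (1990). Robust minimax designs for multiple linear regression. \emph{Linear Algebra Appl.} 127, 327--340.

Wiens, D. P. (1992). Minimax designs for approximately linear regression. \emph{J. Statist. Plann. Inference} 31, 353--371.

Wiens, D. P. (2000). Robust weights and designs for biased regression models: least squares and generalized M-estimation. \emph{J. Statist. Plann. Inference} 83, 395--412.

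Wiens, D. P. (2015). Robustness of design. In \emph{Handbook of Design and Analysis of Experiments}. Chapman and Hall/CRC.

Wynn, H. P. (1977). Optimum designs for finite populations sampling. In \emph{Statistical Decision Theory and Related Topics II}. Academic Press.

Yaskov, P. (2021). Marchenko--Pastur law for a random tensor model. arXiv:2111.04296.

\endgroup

\end{document}
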